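# Exact Generalised FRI from Approximate Exponential Reproduction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Finite rate of innovation (FRI) theory recovers $K$ Diracs exactly, however close they are, but only for special kernels and sampling patterns. Generalised FRI admits arbitrary linear measurements at the price of a non convex problem. We show that this problem can be solved globally whenever the measurement functions reproduce a band of complex exponentials to accuracy $10^{-8K}$ in an explicit Sobolev norm. An alternating least-squares iteration then converges linearly, from any starting point and down to any prescribed tolerance, to Fourier coefficients that determine the stream. No separation or sign condition is needed. Three sampling theorems follow for periodic streams. First, for any analytic kernel whose Fourier coefficients have an exponential lower bound, $O(K)$ samples at arbitrary distinct times suffice, with a constant depending on the kernel. Second, $2K+o(K)$ arbitrary samples suffice for any real kernel whose Fourier coefficients are non zero and have successive ratios tending to zero. Third, consider kernels whose spectrum decays like $\exp(-\Theta((\sigma|m|)^\alpha))$, in any fixed dimension. Sampling gaps of order $(K+K^{1/\alpha}/\sigma)^{-1}$ then suffice, and this order is optimal over a sufficiently wide class of such kernels. In all three cases the number of arithmetic operations is polynomial in the number of samples, the number of correct digits and the logarithm of an explicit conditioning parameter.**

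## I. Introduction

A sampling theorem says how many samples determine a signal, and how to compute the signal from them. The *finite rate of innovation (FRI)* framework [1] does both for the 1-periodic *stream of Diracs*

$$x(t)=\sum_{k'\in\mathbb Z}\sum_{k=1}^K x_k\,\delta(t-t_k-k'),\qquad x_k\in\mathbb C,\ t_k\in[0,1). \tag{1}$$

Any $2K+1$ consecutive Fourier coefficients determine (1), and the *annihilating filter* method extracts the innovations from them [2]. The Diracs may be arbitrarily close, and their amplitudes may have any phase.

The difficulty lies in obtaining these coefficients. Classical results use kernels whose shifts combine linearly into exact exponentials or polynomials, possibly up to a common factor [1], [3], [4]. The impulse response of a given device rarely has this property, and irregular sampling times can destroy it. Urigüen *et al.* [5] therefore proposed to reproduce exponentials only *approximately*. This accommodates general kernels but biases the estimated coefficients. Adaptations of Prony's method to non equispaced data are likewise approximate [6].

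Pan *et al.* [7] introduced *generalised FRI (genFRI)*, in which the data are an arbitrary linear image of the Fourier coefficients. They estimate the coefficients and the annihilating filter by alternating minimisation, without a convergence guarantee. Simeoni *et al.* [8] replaced the filter by a rank constraint and proposed *Cadzow plug-and-play gradient descent (CPGD)*. Their convergence statement is local, concerns injective forward matrices, and does not identify the limit with the true signal.

Other guarantees restrict the signal or the acquisition. Total variation minimisation recovers signed Diracs from irregular Gaussian or Ricker samples if the Diracs are separated and each has two samples nearby [9]. The analyses of descent methods in [10], [11] also exclude colliding Diracs. Separation is unnecessary when the amplitudes are positive and the measurement functions form a Chebyshev system [12], [13]. It is also unnecessary in Fourier-sparse interpolation [14], [15], where the algorithm chooses its own samples. We know of no published efficient and exact method for general kernels, irregular samples and unrestricted streams (1).

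In this paper we prove that sufficiently accurate approximate reproduction yields *exact* recovery. The bias is removed by a weighted variant of the alternating scheme of [7], which converges globally (Theorem 1). For a periodic kernel $\varphi$, this has the following consequences.

1. Suppose that $\varphi$ is analytic and $|\hat\varphi_m|\ge\mu>0$ for $|m|\le K$. Then **any** $O(K+\log(1/\mu))$ distinct samples suffice, with a constant depending on $\varphi$. Under super-exponential decay of the form stated in Theorem 2, any $2K+o(K)$ samples suffice.
2. Suppose that $\varphi$ is only $C^\infty$, in any dimension, with the same non-vanishing condition. Then every sufficiently dense sampling set suffices (Theorem 3). For sufficiently wide classes of kernels with prescribed spectral decay, our density is optimal up to a constant factor, even for algorithms of unlimited cost (Theorem 4).

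The main tool is an extrapolation inequality valid for *every* filter with $K+1$ taps, wherever its roots lie (Proposition 2). As a result, the algorithm never needs an accurate estimate of the true filter or of the locations.

Several ingredients are borrowed. Approximate reproduction comes from [5], and the alternation between filter and coefficients from [7]. The idea that a filter fitted to the data can replace the true one without separation appears in adaptive denoising [16]. We also use decimation [17], a Turán-type growth bound [18], and classical arguments from optimal recovery [19] and irregular sampling [20].

The paper is arranged as follows:

- Section II fixes notation.
- Section III states the condition on the measurements and the penalised problem.
- Section IV gives the algorithm and its convergence theorem.
- Section V derives the sampling theorems, and Section VI concludes.

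All proofs are in the appendices.

## II. Preliminaries

Throughout, $j=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean or spectral norm. Amplitudes may vanish, so $K\ge1$ is only an upper bound on the number of Diracs. We write $\|x\|_1=\sum_k|x_k|$.

### A. Measurement Model

The Fourier coefficients of (1) are $\hat x_m=\sum_k x_ke^{-j2\pi mt_k}$. We observe

$$y=G\hat x+\xi=\sum_{m\in\mathbb Z}\hat x_m\,g_m+\xi\in\mathbb C^L, \tag{2}$$

where $\xi$ is noise and the columns $g_m$ of $G$ satisfy $\sum_m\|g_m\|<\infty$. The model of [7], [8] has finitely many non zero columns. Equivalently, $y_l=\sum_kx_ka_l(t_k)+\xi_l$, with *measurement functions* $a_l(t)=\sum_mG_{lm}e^{-j2\pi mt}$. Sampling $\varphi*x$ at times $\theta_1,\dots,\theta_L$ gives

$$G_{lm}=\hat\varphi_m\,e^{j2\pi m\theta_l}. \tag{3}$$

### B. Strided Annihilation

Fix a *stride* $p\ge1$. The reader may take $p=1$, since larger strides are needed only in Theorem 3(b). We cut a sequence $c$ into *blocks* $c[i]=(c_{pi},\dots,c_{pi+p-1})$. The blocks of $\hat x$ form a sequence of the type

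$$f[i]=\sum_{k=1}^K u_k^i\,f_k,\qquad |u_k|=1, \tag{4}$$

with $u_k=e^{-j2\pi pt_k}$ and vectors $f_k$.

The blocks $|i|\le K$ form the *baseband*, and $S$ denotes restriction to it. The baseband contains the frequencies $|m|\le K$, so $S\hat x$ determines $x$. As in [8], our task is to estimate these coefficients. The locations then follow from the classical method [2].

For a filter $h\in\mathbb C^{K+1}$, put $(h*c)[i]=\sum_{s=0}^Kh_s\,c[i-s]$. Define the matrix $T(c)$ by

$$T(c)h=\big((h*c)[0],\dots,(h*c)[K]\big).$$

It depends only on $Sc$, and for $p=1$ it is the usual square Toeplitz matrix of FRI. Young's inequality gives

$$\|T(c)h\|\le\sqrt{K+1}\,\|Sc\|\,\|h\|. \tag{5}$$

### C. Division of a Monomial

For $i\ge k$, the divided difference of $z^i$ at $k+1$ points is the sum of the $\binom ik$ monomials of degree $i-k$ in those points. Let $r$ be the remainder of $z^i$ modulo a polynomial of degree $k$ whose roots all lie on the unit circle. Newton's interpolation formula gives

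$$\max_{|z|=1}|r(z)|\le\sum_{s<k}\binom is2^s. \tag{6}$$

This bound does not depend on the spacing of the roots.

## III. Generalised FRI with Approximate Reproduction

### A. Reproducing Measurements

Put $\langle i\rangle=1+|i|/K$. Let $W$ be the operator that multiplies block $i$ by $\langle i\rangle^{-(2K+3)}$.

*Definition 1 (Reproducing Matrix):* The matrix $G$ is *reproducing* with stride $p$ and *gain* $b$ if some matrix $B$ with $\|B\|\le b$ satisfies

$$\|(BG-S)v\|\le10^{-8K}\,\|Wv\| \tag{7}$$

for every finitely supported sequence $v$.

Row $m$ of $BG-S$ lists the Fourier coefficients of $\sum_lB_{ml}a_l(t)-e^{-j2\pi mt}$. Hence (7) is a quantitative form of the approximate Strang–Fix condition of [5], measured in a Sobolev norm of order $2K+3$.

The condition does not involve the signal. It also allows $G$ to have an infinite-dimensional null space. In general the linear estimate $By$ remains biased even without noise.

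### B. Penalised Formulation

Choose an integer $M\ge K$ and a tolerance $\varepsilon\in(0,1)$, and set

$$N=M+\big\lceil(2M/K)\log(1/\varepsilon)\big\rceil,\qquad\lambda=8\cdot44^K\,b. \tag{8}$$

Let $G_M$ and $W_M$ denote $G$ and $W$ applied after the blocks $|i|>M$ have been set to zero. Let $\tau_M$ be the sum of $\|g_m\|$ over the discarded columns.

For a sequence $c$ on the blocks $|i|\le N$, define the *weighted annihilation error*

$$\|c\|_h^2=\sum_{i=K-N}^{N}\kappa_i^{-2K-2}\,\big\|(h*c)[i]\big\|^2,\qquad\kappa_i=1+\frac{\operatorname{dist}(i,[0,K])}K.$$

Given a filter $h$, we estimate the coefficients by minimising

$$J_h(c)^2=\lambda^2\|G_Mc-y\|^2+\|c\|_h^2+\varepsilon^2\|c\|^2. \tag{9}$$

*Remark (Role of the Penalties):* An inexact filter leaves a residual that grows polynomially with the frequency, and the weights $\kappa_i$ allow for this growth. An inexact filter may also have roots far from the unit circle. The last term of (9), together with the padding from $M$ to $N$, suppresses the exponentially growing sequences that these roots would let through.

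## IV. Optimisation Algorithm

### A. Alternating Least Squares

Call $h$ *admissible* for $c$ if $\|h\|=1$ and $\|T(c)h\|\le\sqrt{K+1}\,\sigma_{\min}(T(c))$. A right singular vector for the smallest singular value is admissible.

An admissible filter can also be found without an SVD. For each $s$, minimise $\|T(c)h\|$ subject to $h_s=1$, then normalise the best of these $K+1$ solutions. This works because a unit vector has an entry of modulus at least $(K+1)^{-1/2}$.

> **Algorithm 1:** Weighted Alternating Annihilation.
>
> **Require:** $y$, $G$, $K$, $p$, $b$, $M$, $\varepsilon$, and any $c^{(0)}$
>
> **for** $n=0,1,2,\dots$ **do**
>
> &emsp; $h^{(n)}:=$ a filter admissible for $c^{(n)}$
>
> &emsp; $c^{(n+1)}:=\arg\min_c J_{h^{(n)}}(c)$
>
> **end for**

The filter is fitted on the baseband only. The matrix $B$ enters the analysis but is never computed.

### B. Global Convergence

The first proposition says that a filter fitted to approximate coefficients nearly annihilates the true ones at all frequencies.

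*Proposition 1 (Fitted Filters):* If $h$ is admissible for $c$, then

$$\|\hat x\|_h\le44^K\,\|S(c-\hat x)\|.$$

*Proof:* See Appendix A. ■

The second says that a nearly annihilated sequence is controlled by its baseband.

*Proposition 2 (Extrapolation by an Arbitrary Filter):* For every unit vector $h\in\mathbb C^{K+1}$ and every sequence $v$ on the blocks $|i|\le N$,

$$\|W_Mv\|\le80000^K\big(\|Sv\|+\|v\|_h+\varepsilon\|v\|\big). \tag{10}$$

*Proof:* See Appendix B. ■

Combined with (7), these bounds show that each iteration halves the error, up to a floor set by the noise and the tolerances.

*Theorem 1 (Global Linear Convergence):* Let $G$ be reproducing with stride $p$ and gain $b$. For every stream (1), every $\xi$ and every $c^{(0)}$, Algorithm 1 satisfies

$$\|S(c^{(n)}-\hat x)\|\le2^{-n}\|S(c^{(0)}-\hat x)\|+8b\|\xi\|+\Big(8b\,\tau_M+\varepsilon\sqrt{p(2N+1)}\Big)\|x\|_1. \tag{11}$$

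In particular, $G\hat x$ determines $x$ among streams of at most $K$ Diracs.

*Proof:* See Appendix C. ■

*Remark (Cost):* Let $\xi=0$ and $c^{(0)}=0$, and suppose that an error of $2^{-P}\|x\|_1$ is wanted. Choose $M$ with $b\tau_M\le2^{-P-5}$. By (11), it suffices to take $\log(1/\varepsilon)=O(P+\log(pM))$ and $n=O(P+\log(pK))$. Given the entries of $G$, the number of arithmetic operations, square roots and comparisons is polynomial in $L$, $p$, $M$ and $P$.

*Remark (Noise):* The linear estimate $By$ has noise error at most $b\|\xi\|$. Removing its bias multiplies this bound by only 8, independently of $K$. Converting coefficients into locations is sensitive to the separation of the Diracs, just as it is with an ideal low-pass kernel.

### C. Higher Dimensions

Consider now $K$ Diracs on $\mathbb R^d/\mathbb Z^d$. We form blocks along every axis, and let $S$, $W$ and the truncations act along every axis. We call $G$ reproducing if (7) holds with $10^{-8dK}$ in place of $10^{-8K}$.

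For each axis $a$, the algorithm computes a filter $h_a$ admissible for $Sc$ along that axis, with the other indices treated as part of the block. Let $\Pi_a$ apply $S$ along the axes before $a$ and $W_M$ along the axes after $a$. In (9), we replace $\|c\|_h^2$ by $\sum_a\|\Pi_ac\|_{h_a}^2$ and set $\lambda=8\sqrt d\,44^{dK}b$.

*Corollary 1:* With these conventions, Theorem 1 holds in dimension $d$, with $(p(2N+1))^{d/2}$ in place of $\sqrt{p(2N+1)}$.

*Proof:* See Appendix C. ■

## V. Sampling Theorems

We now verify Definition 1 for concrete acquisition schemes. For a kernel $\varphi$, let $\mu$ be the minimum of $|\hat\varphi_m|$ over the baseband.

### A. Arbitrary Sampling Times

*Theorem 2 (Analytic Kernels):* Let $d=p=1$ and $\mu>0$. Let $\theta_1,\dots,\theta_L$ be any distinct times, with smallest circular distance $\Delta$.

(a) Suppose that $|\hat\varphi_m|\le e^{-a|m|}$ for all $m$, where $a>0$. There is a constant $C(a)$ such that the matrix (3) is reproducing whenever

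$$L\ge C(a)\big(K+\log(1/\mu)\big).$$

One may take $b=\sqrt L\,e^{aL/2}\Delta^{-L}/\mu$.

(b) Suppose that $|\hat\varphi_m|\le\mu\,e^{-\rho(|m|-K)}$ for $|m|>K$, where $\rho\ge16$. Then the matrix (3) is reproducing whenever

$$L\ge2K+1+112K/\rho.$$

One may take $b=\sqrt L\,\Delta^{-L}/\mu$.

*Proof:* See Appendix D. ■

After scaling, every analytic periodic kernel satisfies the decay hypothesis of (a) for some $a$. If its coefficients also have an exponential lower bound, then $\log(1/\mu)=O(K)$, and $O(K)$ samples suffice. Our constant $C(a)$ grows exponentially in $1/a$.

Part (b) applies, for large $K$, to every real kernel with non zero coefficients and $|\hat\varphi_{m+1}/\hat\varphi_m|\to0$. In that case one can let $\rho\to\infty$ with $K$, so $2K+o(K)$ samples suffice. For example, if $\hat\varphi_m=e^{-\sigma^2m^2}$ and $K\ge8/\sigma^2$, any $L\ge2K+1+56/\sigma^2$ samples suffice. This remains true if the phases of the $\hat\varphi_m$ are changed arbitrarily.

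The leading term $2K$ is optimal. With $L<2K$, the measurement vectors of any $2K$ Diracs are linearly dependent.

In both parts $\tau_M$ decays exponentially. The cost of $P$ correct bits is therefore polynomial in $L$, $P$ and $\log(1/\Delta)$, with $a$ fixed in part (a).

### B. The Critical Sampling Density

In dimension $d$, let $|\cdot|$ denote the maximum norm. The *covering radius* of a sampling set is the largest distance from a point of the torus to the set. For $\alpha,\sigma>0$ and $\beta\ge1$, let $\mathcal K(\alpha,\beta,\sigma)$ be the class of kernels satisfying

$$e^{-\beta(1+(\sigma|m|)^\alpha)}\le|\hat\varphi_m|\le e^{-(\sigma|m|)^\alpha},\qquad m\in\mathbb Z^d.$$

The parameter $\sigma$ measures the width of the kernel and $\alpha$ its smoothness. These kernels are not analytic when $\alpha<1$. Put

$$R=K+K^{1/\alpha}/\sigma.$$

*Theorem 3 (Smooth Kernels):*

(a) Let $\varphi\in C^\infty$ have $\hat\varphi_m\ne0$ for $|m|\le K$. There is $\varrho>0$ such that every sampling set of covering radius at most $\varrho$ gives a reproducing matrix, with $p=1$ and $b=2/\mu$.

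(b) If $\varphi\in\mathcal K(\alpha,\beta,\sigma)$, this holds with $p=\lceil R/K\rceil$, $b=2/\mu$ and $\varrho=c(\alpha,\beta,d)/R$, for some constant $c(\alpha,\beta,d)>0$.

*Proof:* See Appendix E. ■

In (b) we have $R=O(L)$ and $\tau_M=O\big(\sqrt L\,R^d\,e^{-(\sigma M)^\alpha/2}\big)$. For fixed $\alpha$, $\beta$ and $d$, the cost is therefore polynomial in $L$, $P$ and $\log(1/\mu)$.

The next result shows that no method can work throughout the class at a lower order of density.

*Theorem 4 (Converse):* Let $\beta\ge9^\alpha$, and let $\Lambda$ be a positive integer with

$$\Lambda\le\max\Big\{K,\ \frac{(K\log2)^{1/\alpha}}{2\sigma}\Big\}.$$

Then there are a real kernel in $\mathcal K(\alpha,\beta,\sigma)$ and two different streams with identical samples on the grid $\Lambda^{-1}\mathbb Z^d$. Each stream has at most $K$ Diracs, all with positive amplitudes.

*Proof:* See Appendix F. ■

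Thus, for $\beta\ge9^\alpha$, the critical covering radius of the class is $\Theta(1/R)$, uniformly in $K$ and $\sigma$. Its order is the same for uniqueness and for polynomial-time recovery. The converse concerns the worst kernel in the class, and a particular kernel may need fewer samples.

### C. Irregular Fourier Samples

The application of genFRI to radio astronomy in [7] involves Fourier samples at irregular frequencies. In dimension one, these fall within the same theory.

*Proposition 3:* There is an absolute constant $C$ with the following property. Let $\omega_1,\dots,\omega_L$ be distinct complex numbers of modulus at most $\Omega$, with $L\ge C(K+\Omega)$. Then the values $y_l=\sum_kx_ke^{\omega_lt_k}$ determine any $K$ Diracs in $[-1,1]$. After the substitution $t=\cos2\pi u$, Algorithm 1 computes their Chebyshev moments of orders $0,\dots,2K$ to any accuracy.

*Proof:* See Appendix G. ■

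## VI. Conclusion

Exact FRI reconstruction does not require exact reproduction of exponentials. Under condition (7), alternating least squares recovers every stream of $K$ Diracs from any initialisation. For analytic kernels with exponentially lower-bounded spectrum, $O(K)$ arbitrary samples suffice. For the classes $\mathcal K(\alpha,\beta,\sigma)$ with $\beta\ge9^\alpha$, the algorithm succeeds at the optimal order of sampling density.

The results have limits. The constants are not optimised, and we report no experiments. The gain $b$ can be exponentially large for smooth kernels or clustered samples. Theorem 1 concerns Algorithm 1, and says nothing about CPGD or the unmodified iteration of [7]. Our sampling theorems do not cover the ideal low-pass kernel with fewer samples than Fourier coefficients, which is tested in [8]. Finally, for $d>1$ we use at least of order $K^d$ samples. We leave open whether well-chosen sets of $O(K)$ samples allow efficient recovery for general kernels.

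## Appendix A
## Proof of Proposition 1

Appendices A and B apply to blocks in any finite-dimensional Euclidean space.

Let $f$ be of type (4), and let $i\ge K$. Let $r$ be the remainder of $z^i$ modulo $\prod_k(z-u_k)$, so that $f[i]=\sum_{s<K}r_sf[s]$. By (6) and Parseval's identity,

$$\|r\|\le2^K\sum_{s\le K}\binom is\le(2ei/K)^K=(2e\kappa_i)^K.$$

The reversed sequence $f[K-i]$ is also of type (4). By Cauchy–Schwarz, we obtain for every $i\in\mathbb Z$

$$\|f[i]\|\le(2e\kappa_i)^K\Big(\sum_{s=0}^K\|f[s]\|^2\Big)^{1/2}. \tag{A.1}$$

The sequence $h*f$ is again of type (4). Moreover $\kappa_i\le\langle i\rangle$ and $\sum_i\kappa_i^{-2}\le3K+1\le4^K$. Applying (A.1) to $h*f$ and to $f$ gives

$$\|f\|_h\le(4e)^K\|T(f)h\|,\qquad\|Wf\|\le(4e)^K\|Sf\|. \tag{A.2}$$

Put $\delta=\|S(c-\hat x)\|$. The normalised coefficients of $\prod_k(1-u_kz^{-1})$ form a unit vector in the null space of $T(\hat x)$. By (5), $\sigma_{\min}(T(c))\le\sqrt{K+1}\,\delta$. Hence, for admissible $h$,

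$$\|T(\hat x)h\|\le\|T(c)h\|+\sqrt{K+1}\,\delta\le2(K+1)\delta\le4^K\delta. \tag{A.3}$$

The proposition follows from (A.2), (A.3) and $16e<44$. ■

## Appendix B
## Proof of Proposition 2

The proof rests on a division lemma with no assumption on the roots of the divisor.

*Lemma B.1 (Uniform Division):* Let $H$ be a polynomial of degree at most $K$ whose coefficient vector has unit norm. Let $i>K$, $\eta=K/i$ and $Q=(121/\eta)^K$. Then

$$z^i=r(z)+q(z)H(z),$$

where $r$ is a polynomial of degree less than $K$ with $\|r\|\le Q$, and $q(z)=\sum_{\nu\ge0}q_\nu z^\nu$ satisfies $|q_\nu|\le Qe^{-\nu\eta/2}$.

*Proof:* Write $H=H_1H_2$, where $H_1$ is monic and collects the $k$ roots of modulus at most $1+2\eta\le3$.

We first bound $H_2$ from below. Let $\mathcal M$ be the modulus of the leading coefficient of $H$, multiplied by the product of $\max(1,|\zeta|)$ over its roots $\zeta$. Then $1=\|H\|\le2^K\mathcal M$, so

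$$|H_2(0)|\ge3^{-k}\mathcal M\ge2^{-K}3^{-k}.$$

If $|z|\le1+\eta$ and $\zeta$ is a root of $H_2$, then $|1-z/\zeta|\ge\eta/3$. There are at most $K-k$ such roots. On this disc we therefore have

$$|H_2(z)|\ge6^{-K}\eta^{K-k}.$$

Next divide $z^i=r+q^\circ H_1$ with $\deg r<k$. The quotient $q^\circ(z)$ is the divided difference of the $i$-th power at $z$ and the roots of $H_1$. Since $\binom ik\eta^k\le(1+\eta)^i$, on the same disc

$$|q^\circ(z)|\le\binom ik(1+2\eta)^i\le\eta^{-k}e^{3K}.$$

Thus $q=q^\circ/H_2$ is analytic on the disc and bounded there by $(6e^3/\eta)^K\le Q$. Cauchy's estimate and $\log(1+\eta)\ge\eta/2$ give the bound on $q_\nu$.

Finally, $-r$ consists of the terms of $qH$ of degree less than $K$. Parseval's identity gives $\|r\|\le Q\|H\|=Q$. ■

We now prove (10). Extend $v$ by zero and let $K<i\le M$. Apply the lemma to $H(z)=\sum_sh_sz^{K-s}$, and replace each power $z^\nu$ in the identity by $v[\nu]$:

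$$v[i]=\sum_{s<K}r_s\,v[s]+\sum_{\nu\ge0}q_\nu\,(h*v)[\nu+K]. \tag{B.1}$$

Both sums are finite. The first has norm at most $Q\|Sv\|$.

For $\nu\le N-K$, the definition of $\|v\|_h$ and the inequality $1+u\le(8/\eta)e^{u\eta/8}$ give

$$\|(h*v)[\nu+K]\|\le(1+\nu/K)^{K+1}\|v\|_h\le(8/\eta)^{K+1}e^{\nu\eta/4}\|v\|_h.$$

Since $\sum_{\nu\ge0}e^{-\nu\eta/4}\le5/\eta$, these terms contribute at most $40\cdot968^K\eta^{-2K-2}\|v\|_h$.

For $\nu>N-K$ we use $\|(h*v)[\nu+K]\|\le\|v\|$. By (8) and $\eta\ge K/M$, these terms contribute at most

$$Q\,(2/\eta)\,e^{-(N-K)\eta/2}\|v\|\le Q\,(2/\eta)\,\varepsilon\|v\|.$$

As $1/\eta\le\langle i\rangle$, we conclude that

$$\|v[i]\|\le40\cdot968^K\langle i\rangle^{2K+2}\big(\|Sv\|+\|v\|_h+\varepsilon\|v\|\big). \tag{B.2}$$

Replacing $v[i]$ by $v[-i]$ and $h_s$ by $h_{K-s}$ preserves the three norms on the right. Hence (B.2) also holds for $-M\le i<-K$, and it is trivial for $|i|\le K$.

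Divide (B.2) by $\langle i\rangle^{2K+3}$ and sum the squares. The bounds $\sum_i\langle i\rangle^{-2}\le2K+1\le4^K$ and $40\cdot1936^K\le80000^K$ give (10). ■

## Appendix C
## Proofs of Theorem 1 and Corollary 1

Fix $n$, and restrict $\hat x$ to the blocks $|i|\le N$. Write

$$h=h^{(n)},\quad v=c^{(n+1)}-\hat x,\quad\delta_n=\|S(c^{(n)}-\hat x)\|,\quad J=J_h(\hat x),\quad A=44^K.$$

Proposition 1 gives

$$J\le\lambda\big(\|\xi\|+\tau_M\|x\|_1\big)+A\delta_n+\varepsilon\sqrt{p(2N+1)}\,\|x\|_1. \tag{C.1}$$

Because $c^{(n+1)}$ solves a linear least-squares problem, Pythagoras' theorem gives

$$\lambda^2\|G_Mv\|^2+\|v\|_h^2+\varepsilon^2\|v\|^2=J^2-J_h(c^{(n+1)})^2\le J^2. \tag{C.2}$$

Apply (7) to the truncation of $v$ to the blocks $|i|\le M$, and then use (10) and (C.2):

$$\delta_{n+1}\le b\|G_Mv\|+10^{-8K}\|W_Mv\|\le\frac J{8A}+(8\cdot10^{-4})^K(\delta_{n+1}+2J).$$

Since $(8\cdot10^{-4})^K\le1/(16A)$, we get $\delta_{n+1}\le J/(2A)$. By (C.1),

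$$\delta_{n+1}\le\tfrac12\delta_n+4b\big(\|\xi\|+\tau_M\|x\|_1\big)+\tfrac12\varepsilon\sqrt{p(2N+1)}\,\|x\|_1.$$

Iterating this inequality proves (11).

For uniqueness, suppose that two streams have the same noiseless data. Then (11) holds for both, with the same iterates. Let $n\to\infty$, then $\varepsilon\to0$, then $M\to\infty$. The two basebands coincide. The difference of the streams has at most $2K$ Diracs, so it vanishes by the invertibility of Vandermonde matrices. ■

In dimension $d$, only two estimates change.

First, apply the left inequality of (A.2) along axis $a$, the right one along each later axis, and then (A.3). This gives $\|\Pi_a\hat x\|_{h_a}\le44^{dK}\delta_n$. Hence (C.1) holds with $A=\sqrt d\,44^{dK}$ and the factor $(p(2N+1))^{d/2}$.

Second, let $X_a$ be the norm of $v$ after $S$ is applied along the first $a$ axes and $W_M$ along the others. Each $\Pi_a$ is a contraction, so Proposition 2 along axis $a$ gives

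$$X_{a-1}\le80000^K\big(X_a+\|\Pi_av\|_{h_a}+\varepsilon\|v\|\big).$$

With the analogue of (C.2), this yields $\|W_Mv\|=X_0\le80000^{dK}(\delta_{n+1}+2dJ)$. Since $d\,(8\cdot10^{-4})^{dK}\le1/(16A)$, we again get $\delta_{n+1}\le J/(2A)$.

Uniqueness follows as before, because trigonometric polynomials with frequencies $|m|\le K$ interpolate arbitrary values at any $2K$ points. ■

## Appendix D
## Proof of Theorem 2

Let $\Phi$ be the diagonal matrix with entries $\hat\varphi_m$, $|m|\le K$. The nodes $z_l=e^{j2\pi\theta_l}$ are at least $4\Delta$ apart. Their Lagrange polynomials are therefore bounded by $\Delta^{-L}$ on the unit circle.

*(a)* Let $\mathcal H$ be the Hilbert space of sequences with $\|f\|_{\mathcal H}^2=\sum_m|f_m|^2e^{a|m|}<\infty$. For $f\in\mathcal H$, the function $F(u)=\sum_mf_me^{jmu}$ is analytic in the strip $|\operatorname{Im}u|<a/4$. It is bounded there by $C_1\|f\|_{\mathcal H}$, where $C_1^2=\sum_me^{-a|m|/2}$. Define $Vf=(F(2\pi\theta_l))_l$.

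Suppose that $Vf=0$, and let $u_0$ be real. Then $F$ has $L$ real zeros within distance $\pi$ of $u_0$. The map $u\mapsto\tanh(\pi(u-u_0)/a)$ sends the strip conformally onto the unit disc. It sends $u_0$ to $0$, and these zeros to points of modulus at most $\gamma=\tanh(\pi^2/a)<1$. Dividing by the corresponding Blaschke product gives $|F(u_0)|\le C_1\gamma^L\|f\|_{\mathcal H}$. By Parseval's identity,

$$\|Sf\|\le C_1\gamma^L\|f\|_{\mathcal H}\qquad\text{whenever }Vf=0. \tag{D.1}$$

Let $V^\dagger$ be the minimum-norm right inverse of $V$, and put $B=\Phi^{-1}SV^\dagger$. Lagrange interpolation shows that $\|V^\dagger\|\le\sqrt L\,e^{aL/2}\Delta^{-L}$, which gives the stated gain.

For finitely supported $v$, put $f_m=\hat\varphi_mv_m$. Then

$$(S-BG)v=\Phi^{-1}S(f-V^\dagger Vf),$$

and $f-V^\dagger Vf$ is the orthogonal projection of $f$ onto $\ker V$. Since $2K+3\le5K$,

$$\|f\|_{\mathcal H}\le C_2^K\|Wv\|,\qquad C_2=\sup_{u\ge0}(1+u)^5e^{-au/2}.$$

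By (D.1), $\|(BG-S)v\|\le C_1C_2^K\gamma^L\mu^{-1}\|Wv\|$. This implies (7) for a suitable $C(a)$.

*(b)* Put $n=K+\lfloor56K/\rho\rfloor$, so that $2n+1\le L$. Let $B$ interpolate $2n+1$ of the samples by a trigonometric polynomial of degree $n$, and then apply $\Phi^{-1}S$ to its coefficients. The Lagrange bound gives the stated gain.

The columns of $BG-S$ with $|m|\le n$ vanish. For $m>n$, the interpolant of $z^m$ is $z^{-n}$ times the remainder of $z^{m+n}$ modulo the nodal polynomial. By (6), it is bounded by $3^{m+n}\le9^m$ on the unit circle. Negative $m$ follow by conjugation.

Thus column $m$ has norm at most $9^{|m|}e^{-\rho(|m|-K)}$. Since $9^{|m|}\langle m\rangle^{2K+3}\le e^{8|m|}$,

$$\frac{\|(BG-S)v\|}{\|Wv\|}\le2\sum_{m>n}e^{8m-\rho(m-K)}\le4e^{8K-(\rho-8)(n+1-K)}.$$

We have $\rho-8\ge\rho/2$ and $n+1-K>56K/\rho$. The right-hand side is therefore at most $4e^{-20K}\le10^{-8K}$. ■

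## Appendix E
## Proof of Theorem 3

Take an integer $n$ such that $[-n,n]^d$ contains the baseband, and put $\varrho=1/(16dn)$. Partition the torus into measurable cells, with cell $l$ within distance $\varrho$ of $\theta_l$. Let $w_l$ be the volume of cell $l$, and put $\|y\|_w^2=\sum_lw_l|y_l|^2$.

Let $f$ be a trigonometric polynomial with frequencies in $[-n,n]^d$. For $t$ in cell $l$, expand $f(\theta_l)-f(t)$ in a Taylor series at $t$. Each differentiation multiplies the $L^2$ norm by at most $2\pi n$. Hence $f$ differs in $L^2$ from its piecewise constant interpolant by at most $(e^{2\pi dn\varrho}-1)\|f\|_{L^2}\le\frac12\|f\|_{L^2}$. It follows that

$$\tfrac12\|f\|_{L^2}\le\big\|(f(\theta_l))_l\big\|_w\le\tfrac32\|f\|_{L^2}. \tag{E.1}$$

By modulation, (E.1) also holds for every integer translate of the frequency cube.

Let $B$ fit such a polynomial to the data by least squares in $\|\cdot\|_w$, keep its baseband coefficients, and divide them by $\hat\varphi_m$. By (E.1),

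$$\|By\|\le2\|y\|_w/\mu\le2\|y\|/\mu.$$

Tile $\mathbb Z^d$ by the cubes $[-n,n]^d+(2n+1)\nu$, with $\nu\in\mathbb Z^d$. The columns of $BG-S$ vanish on the central cube, and $|m|\ge n|\nu|$ on the others. Let $\varpi_m$ be the reciprocal of the weight that $W$ gives to frequency $m$. Applying (E.1) cube by cube gives

$$\|(BG-S)v\|\le\frac3\mu\sum_{\nu\ne0}\ \sup_{|m|\ge n|\nu|}\big(|\hat\varphi_m|\varpi_m\big)\ \|Wv\|. \tag{E.2}$$

*(a)* The weights $\varpi_m$ grow polynomially, and $\hat\varphi_m$ decays faster than every power. The factor in (E.2) therefore tends to zero as $n\to\infty$.

*(b)* Here $R\le pK\le2R$, so the baseband lies in $|m|\le4R$. Put $X=(\sigma R)^\alpha\ge K$. Then

$$\mu\ge e^{-\beta(1+4^\alpha)X},\qquad\varpi_m\le(2+|m|/R)^{5dX}.$$

Consequently there is $s_0=s_0(\alpha,d)\ge4$ such that

$$|\hat\varphi_m|\varpi_m\le e^{-X(|m|/R)^\alpha/2}\qquad\text{for }|m|\ge s_0R.$$

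Take $n=\lceil sR\rceil$ with $s\ge s_0$. Since $X\ge1$, the factor in (E.2) is at most

$$\Big(3e^{\beta(1+4^\alpha)}\sum_{\nu\ne0}e^{-(s|\nu|)^\alpha/2}\Big)^X.$$

Choose $s=s(\alpha,\beta,d)$ so that the bracket is at most $10^{-8d}$. The factor is then at most $10^{-8dK}$, and $\varrho\ge1/(32dsR)$. ■

## Appendix F
## Proof of Theorem 4

Let $e_1$ be the first coordinate vector.

*Case $\Lambda\le K$.* Take $\hat\varphi_m=e^{-(\sigma|m|)^\alpha}$, so that $\varphi$ is even in its first variable. Let the two streams have unit Diracs at $(k+\frac14)e_1/\Lambda$ and at $(k-\frac14)e_1/\Lambda$ respectively, for $0\le k<\Lambda$. Reflecting the first coordinate about any grid point exchanges the streams. Their samples therefore agree.

*Case $(2\sigma\Lambda)^\alpha\le K\log2$.* Let $x$ have amplitude $(-1)^k\binom Kk$ at $ke_1/(2\Lambda)$, for $0\le k\le K$. It is the difference of two positive streams with at most $K$ Diracs each. It is non zero, because

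$$|\hat x_m|=\big|2\sin(\pi m_1/(2\Lambda))\big|^K.$$

The samples of $\varphi*x$ vanish if the numbers $f_m=\hat\varphi_m\hat x_m$ sum to zero over every residue class modulo $\Lambda\mathbb Z^d$. We construct such numbers with $f_{-m}=\overline{f_m}$ and

$$V_m:=e^{-\beta(\sigma|m|)^\alpha}|\hat x_m|\ \le\ |f_m|\ \le\ e^{-(\sigma|m|)^\alpha}|\hat x_m|=:U_m.$$

Every $m$ has a congruent index $m'\ne m$ with $U_{m'}\ge V_m$:

- If $|m|\ge\Lambda/4$, take $m'=m+2\Lambda e_1$. Then $|\hat x_{m'}|=|\hat x_m|$ and $|m'|\le9|m|$. The claim follows from $\beta\ge9^\alpha$.
- If $|m|<\Lambda/4$, take $m'=m+\Lambda e_1$. Then $|m'|\le2\Lambda$, and $|\hat x_{m'}|\ge2^K|\hat x_m|$ because $\cot(\pi/8)>2$. Hence $U_{m'}\ge|\hat x_m|\ge V_m$.

Consider a residue class $\mathcal C\ne-\mathcal C$, and let $V_*$ be the maximum of $V_m$ on it. The summable lengths $\ell_m=\min(U_m,V_*)$ lie in $[V_m,U_m]$. By the observation above, at least two of them equal $V_*$.

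Set these two aside. Give the others signs, one at a time, so that all partial sums stay in $[-V_*,V_*]$. Their total lies in this interval, so two complex numbers of modulus $V_*$ can cancel it. This defines $f$ on $\mathcal C$, and conjugation defines it on $-\mathcal C$.

On a class with $\mathcal C=-\mathcal C$, take $f_m=\pm jU_m$, with opposite signs at $m$ and $-m$. This is consistent because $U_0=0$.

Finally, put $\hat\varphi_m=f_m/\hat x_m$ when $\hat x_m\ne0$, and $\hat\varphi_m=e^{-(\sigma|m|)^\alpha}$ otherwise. This kernel is real and belongs to $\mathcal K(\alpha,\beta,\sigma)$. ■

## Appendix G
## Proof of Proposition 3

Write $t_k=\cos2\pi u_k$, and consider the periodic stream with amplitudes $x_k/2$ at $\pm u_k$. It has at most $K'=2K$ Diracs. Its Fourier coefficients are the moments $\sum_kx_k\mathcal T_{|m|}(t_k)$, where $\mathcal T_m$ is the Chebyshev polynomial of degree $m$.

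Its measurements against $e^{\omega_l\cos2\pi u}$ are the $y_l$. Its measurements against $\sin2\pi mu$, for $1\le m\le K'$, are zero, and we append them to the data. It remains to reproduce $\cos2\pi mu=\mathcal T_m(\cos2\pi u)$ for $0\le m\le K'$.

Put $r=K'+\Omega$. For complex $t$ with $|t|\le2$, let $I_t$ be the polynomial interpolating $\omega\mapsto e^{\omega t}$ at the $\omega_l$. The Hermite–Genocchi formula gives

$$|e^{\omega t}-I_t(\omega)|\le e^{2r}(4er/L)^L,\qquad|\omega|\le r.$$

Apply $\mathcal T_m(\partial_\omega)$ at $\omega=0$. The coefficients of $\mathcal T_m$ have absolute sum at most $3^m$, and $s!/r^s\le1$ for $s\le K'$. Cauchy's estimates therefore give numbers $B_{ml}$, independent of $t$, with

$$\Big|\mathcal T_m(t)-\sum_lB_{ml}e^{\omega_lt}\Big|\le E:=3^{K'}e^{2r}(4er/L)^L.$$

We have $|\cos2\pi u|\le2$ when $|\operatorname{Im}2\pi u|\le1$. The $\nu$-th Fourier coefficient of each reproduction error is therefore at most $Ee^{-|\nu|}$ in modulus.

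Hence, with $K'$ in place of $K$ and $p=1$, we have $\|(BG-S)v\|\le C_3^{K'}E\,\|Wv\|$ for an absolute constant $C_3$. Condition (7) follows once $L/r$ exceeds an absolute constant, and Theorem 1 completes the proof. ■
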